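# A Short Proof of the Attouch–Redont–Svaiter Theorem on Closed-loop Regularized Newton Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a maximal monotone operator on a Hilbert space, with at least one zero, and let $\alpha$ be a positive $C^1$ function on $]0,+\infty[$. We give a short proof that the system $v\in A(x)$, $\alpha(\|v\|^2)\dot x+\dot v+v=0$, started from a point of the graph of $A$ with $v\neq0$, has a unique global solution, that $v(t)\to0$, and that $x(t)$ converges weakly to a zero of $A$ if $\limsup_{s\to0^+}s\alpha'(s)/\alpha(s)<1/2$. The proof consists of one contraction, built on a single resolvent, and one Liapunov identity. It uses no open-loop existence, stability or convergence theorem, and it does not need the original boundedness assumption on $\alpha$. For the borderline coefficient $\|v\|$, the same identity gives strong convergence.

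## 1 Introduction

The continuous Newton method is in general ill-posed for a maximal monotone operator. Attouch and Svaiter [1] repaired this by adding a Levenberg–Marquardt term whose coefficient is a prescribed function of time (open loop). Attouch, Redont and Svaiter [2] then let the coefficient depend on the state (closed loop). Their main result, [2, Theorem 5.1], concerns a smooth feedback of the norm of the residual. It asserts that, if the operator has a zero, the residual tends to zero, and that under growth conditions on the feedback the trajectory converges weakly. It rests on their existence and uniqueness result, [2, Theorem 4.1].

In [2] both theorems are obtained by reduction to the open loop, whose theory must therefore be developed first. The aim of this paper is to prove both directly, in full generality, from the basic properties of maximal monotone operators. The main simplification is to freeze the parameter of the resolvent at its initial value.

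## 2 Preliminaries: Setting and Earlier Work

Throughout, $H$ is a real Hilbert space, $A:H\rightrightarrows H$ is maximal monotone, and $S=A^{-1}(0)$. The Cauchy data always satisfy $v_0\in A(x_0)$ and $v_0\ne0$. We study

$$
v(t)\in A(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0,\qquad (x(0),v(0))=(x_0,v_0). \tag{1}
$$

In the open loop, $\lambda$ is given. In the closed loop, $\lambda=G(x,v)$, the main case being $\lambda=\alpha(\|v\|^2)$.

We use two classical facts about $A$; see [3] and [4, Chapter II].

**(F1)** (Minty) For $c>0$, the resolvent $J=(I+cA)^{-1}$ is single-valued and everywhere defined, and both $J$ and $I-J$ are nonexpansive. Thus $(x,v)\mapsto u=x+cv$ is a bijection from the graph of $A$ onto $H$, with inverse $x=Ju$, $v=(u-Ju)/c$.

**(F2)** If $v_n\in A(x_n)$, $x_n\rightharpoonup x$ weakly and $v_n\to v$ strongly, then $v\in A(x)$. The set $S$ is closed and convex.

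The only earlier proof of the two theorems that we know is that of [2]. It has five stages:

- open-loop existence, obtained in [1] from the Cauchy–Lipschitz theorem with a time-dependent resolvent;
- Lipschitz dependence of the open-loop solution on $\lambda$ [2, Theorem 3.1];
- a second fixed-point argument, applied to the open-loop solution map [2, Theorem 4.1];
- a Liapunov function with a weight built from the negative variation of $\lambda$, used to prove $v(t)\to0$ [2, Proposition 3.2];
- the open-loop convergence theorem [1, Theorem 3.7].

The contents of this paper, and its debts to earlier work, are as follows.

1) Section 3 reproves the elementary a priori bounds of [1].

2) In Section 4, Theorem 4.1, a single explicit contraction replaces the first three stages. We assume that $G$ is locally Lipschitz and is bounded away from zero when $\|v\|$ stays in a compact subset of $]0,+\infty[$. The use of Minty's parametrization for (1) is due to [1]. The space of Lipschitz curves with the uniform distance and the continuation argument are as in [2], and our integration by parts is akin to the product-rule computation in [2, Theorem 3.1]. The difference is that only one resolvent appears, so no auxiliary evolution problem has to be solved.

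3) In Section 5, Theorem 5.1, one identity replaces the last two stages. The variable $z=x+v/\lambda$ comes from [1], and its distance to a zero of $A$ is also used in [2, Proposition 3.2]. We observe that this distance gives both conclusions at once, with no need to construct a weight. As in [1], the final step is the argument of Opial [5] and Bruck [6]. As a by-product, Theorem 5.2 treats the borderline condition $s\alpha'(s)\le\alpha(s)/2$ near $0$.

4) Three lines of related work should be mentioned.

a) Attouch, Marques Alves and Svaiter [7] and Lin and Jordan [8] study closely related proximal flows. In our notation their feedback is proportional to $\|v\|^{1/2}$, respectively to $\|v\|^{(n-1)/n}$ with $n$ a positive integer. They solve the feedback relation for the resolvent parameter and apply the Cauchy–Lipschitz theorem. This uses a monotonicity property that a general $\alpha$ or $G$ does not have.

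b) The open-loop theory is extended to sums of operators in [9, 10], along the lines of [1, 2].

c) Attouch and Baillon [11] show that open-loop trajectories may fail to converge strongly. They also give conditions on $A$ or on $\lambda$ under which convergence is strong. We make no claim of priority over their criteria for the strong convergence in Theorem 5.2.

## 3 Strong Solutions and A Priori Bounds

**Definition 3.1** A *strong solution* of (1) on an interval starting at $0$ is a pair $(x,v)$, absolutely continuous on compact subintervals, which satisfies the initial condition, the inclusion for every $t$, and the differential equation for almost every $t$. It is *global* if the interval is $[0,+\infty[$.

Recall that an absolutely continuous $H$-valued function is differentiable almost everywhere and is the integral of its derivative [4, Appendice]. Relations involving time derivatives are understood almost everywhere.

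**Proposition 3.1** *Let $(x,v)$ be a strong solution of (1) for some function $\lambda\ge0$, and put $r=\|v\|^2$. Then*

$$
\lambda\|\dot x\|\le\|v\|,\qquad \|\dot v\|\le\|v\|,\qquad -2r\le\dot r\le0. \tag{2}
$$

*In particular, $e^{-t}\|v_0\|\le\|v(t)\|\le\|v_0\|$.*

*Proof* Monotonicity of $A$, applied to difference quotients, gives $\langle\dot x,\dot v\rangle\ge0$. Since $v=-\lambda\dot x-\dot v$, it follows that $\|v\|^2\ge\lambda^2\|\dot x\|^2+\|\dot v\|^2$ and $\langle v,\dot v\rangle\le0$. With $\dot r=2\langle v,\dot v\rangle$, this proves (2). The last assertion follows by integration. ∎

Thus $v$ never vanishes, and a feedback need only be defined for $v\ne0$.

## 4 The Closed-loop Dynamics: Existence and Uniqueness

Let $G:H\times(H\setminus\{0\})\to\,]0,+\infty[$ satisfy:

(i) $G$ is locally Lipschitz continuous;

(ii) $\inf\{G(x,v): x\in H,\ a\le\|v\|\le b\}>0$ whenever $0<a\le b<+\infty$.

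These conditions follow from the hypotheses of [2, Theorem 4.1]. They also hold for $G(x,v)=\alpha(\|v\|^2)$, for every positive $C^1$ function $\alpha$ on $]0,+\infty[$.

**Theorem 4.1** *Under (i) and (ii), system (1) with $\lambda=G(x,v)$ has a unique global strong solution. The functions $x$, $v$ and $G(x,v)$ are Lipschitz continuous on bounded time intervals.*

*Proof* **Reformulation.** Put $c=1/G(x_0,v_0)$, $J=(I+cA)^{-1}$, $R=I-J$ and $u_0=x_0+cv_0$. On the open set $\{u:Ru\ne0\}$, which contains $u_0$, define

$$
g(u)=c\,G(Ju,Ru/c)-1,\qquad\text{so that } g(u_0)=0.
$$

Multiply the differential equation by $c$ and set $u=x+cv$. By (F1), the system is equivalent to

$$
\dot u=-Ru-g(u)\,(Ju)',\qquad u(0)=u_0, \tag{3}
$$

where the prime denotes the time derivative. The right-hand side contains a derivative, but its coefficient vanishes at $t=0$.

**Local existence.** Let $M=2\|Ru_0\|>0$. Choose $\varepsilon,L>0$ such that $g$ is defined and $L$-Lipschitz on the closed ball of center $u_0$ and radius $\varepsilon$. Take any $T>0$ with

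$$
MT\le\varepsilon,\qquad (1+3LM)\,T\le\tfrac12 .
$$

Let $E_T$ be the set of $M$-Lipschitz curves $u:[0,T]\to H$ with $u(0)=u_0$. It is complete for the uniform distance. Every $u\in E_T$ satisfies

$$
\|(Ju)'\|\le M,\qquad |(g(u))'|\le LM,\qquad |g(u)|\le LMT. \tag{4}
$$

Define

$$
\Phi u(t)=u_0-\int_0^t\big[Ru+g(u)\,(Ju)'\big]\,ds .
$$

By (4), $\|(\Phi u)'\|\le M/2+MT+LM^2T\le M$, so $\Phi$ maps $E_T$ into itself. For $u,w\in E_T$, put $f=Ju-Jw$. Integrating $g(w)\dot f$ by parts gives

$$
\begin{aligned}
\Phi w(t)-\Phi u(t)={}&\int_0^t(Ru-Rw)\,ds+\int_0^t\big(g(u)-g(w)\big)(Ju)'\,ds\\
&+g(w(t))f(t)-\int_0^t(g(w))'f\,ds .
\end{aligned}
$$

The first term has norm at most $T\|u-w\|_\infty$. By (4), each of the other three has norm at most $LMT\|u-w\|_\infty$. Hence $\Phi$ is a $\frac12$-contraction, and (3) has exactly one solution in $E_T$.

**Uniqueness.** Any absolutely continuous solution of (3) satisfies $\|\dot u\|\le\|Ru\|+|g(u)|\,\|\dot u\|$. As $t\to0$, we have $\|Ru\|\to M/2$ and $g(u)\to0$, so the solution belongs to $E_T$ for all small $T$. Thus any two solutions agree near $0$. Restarting from the last time up to which they agree shows that they coincide on their common domain.

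**Continuation.** Let $[0,T^*[$ be the domain of the maximal solution. On any bounded part of it, Proposition 3.1 and (ii) bound $G(x,v)$ away from zero, so $(x,v)$ is Lipschitz continuous there by (2). If $T^*$ were finite, $(x,v)$ would have a limit $(x^*,v^*)$ at $T^*$, with $v^*\in A(x^*)$ and $\|v^*\|\ge e^{-T^*}\|v_0\|>0$. Local existence from this point would extend the solution. Hence $T^*=+\infty$.

Finally, $t\mapsto G(x(t),v(t))$ is locally Lipschitz by (i), hence Lipschitz on compact intervals. ∎

## 5 Convergence Properties of the Closed-loop Dynamics

We now consider

$$
v\in A(x),\qquad \alpha(\|v\|^2)\,\dot x+\dot v+v=0,\qquad (x(0),v(0))=(x_0,v_0). \tag{5}
$$

### 5.1 Smooth Feedback

The following is [2, Theorem 5.1], without the assumption, made there in part b), that $\alpha$ is bounded near $0$.

**Theorem 5.1** *Suppose that $S\ne\emptyset$ and that $\alpha:\,]0,+\infty[\,\to\,]0,+\infty[$ is $C^1$. Then (5) has a unique global strong solution $(x,v)$, and:*

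*a) $v(t)\to0$ strongly as $t\to+\infty$;*

*b) if $\displaystyle\limsup_{s\to0^+}\frac{s\alpha'(s)}{\alpha(s)}<\frac12$, then $x(t)$ converges weakly to a point of $S$.*

*Proof* Theorem 4.1 gives existence and uniqueness. Set

$$
r=\|v\|^2,\qquad y=\frac{v}{\alpha(r)},\qquad z=x+y,\qquad m=-\frac{\alpha'(r)}{\alpha(r)}\,\dot r .
$$

Then $\dot y=\dot v/\alpha(r)+my$, so the differential equation in (5) reads $\dot z=(m-1)y$.

Fix $p\in S$ and put $h=\frac12\|z-p\|^2$. We have $z-p=(x-p)+y$, and $\langle y,x-p\rangle\ge0$ by monotonicity. Therefore

$$
\dot h=(m-1)\langle y,z-p\rangle,\qquad \|y\|^2\le\langle y,z-p\rangle\le2h. \tag{6}
$$

a) By (2), $r$ decreases to a limit $\ell$. Suppose $\ell>0$. Since $\alpha'/\alpha$ is bounded on $[\ell,r(0)]$, we have $|m|\le-C\dot r$ for some constant $C$. Hence $K=2\int_0^\infty|m|\,dt$ is finite. By (6),

$$
\dot h+\|y\|^2\le2|m|\,h .
$$

Multiplying by $\exp(-2\int_0^t|m|)$ and integrating gives $\int_0^\infty\|y\|^2dt\le e^Kh(0)$. This is impossible, because $\|y\|^2\to\ell/\alpha(\ell)^2>0$.

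b) Choose $\theta\in\,]0,1[$ such that

$$
2s\alpha'(s)\le\theta\,\alpha(s)\quad\text{for all small } s>0. \tag{7}
$$

By a), this applies to $s=r(t)$ for all large $t$. For such $t$,

$$
m\le\theta\qquad\text{and}\qquad \|y\|\text{ is nonincreasing}. \tag{8}
$$

Indeed, $m=\frac{2r\alpha'(r)}{\alpha(r)}\cdot\frac{-\dot r}{2r}$, and the second factor lies in $[0,1]$ by (2). Moreover $\|y\|^2=r/\alpha(r)^2$, where $r$ is nonincreasing and $s\mapsto s/\alpha(s)^2$ is nondecreasing near $0$ by (7).

From (6) and (8), $\dot h\le-(1-\theta)\|y\|^2$ for large $t$. Thus $h$ converges and $\|y\|^2$ is integrable. Being eventually nonincreasing, $\|y\|$ tends to $0$. Since $x=z-y$, the limit of $\|x(t)-p\|$ exists for every $p\in S$.

In particular $x$ is bounded, and its weak sequential cluster points lie in $S$ by a) and (F2). If $p$ and $q$ are two of them, then $\|x-p\|^2-\|x-q\|^2$ converges, and so does $\langle x,p-q\rangle$. The latter limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$. Hence $p=q$, and $x(t)$ converges weakly. ∎

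### 5.2 Borderline Feedback

Relation (6) also covers the value $\theta=1$ in (7).

**Theorem 5.2** *Suppose that $S\neq\emptyset$, that $\alpha:\,]0,+\infty[\,\to\,]0,+\infty[$ is $C^1$, and that $2s\alpha'(s)\le\alpha(s)$ for all small $s>0$. Let $(x,v)$ be the solution of (5). Then $x(t)$ converges weakly to a point of $S$. The limit $\delta=\lim_{s\to0^+}\sqrt s/\alpha(s)$ exists, and the convergence is strong if $\delta>0$.*

*Proof* The function $s/\alpha(s)^2$ is still nondecreasing near $0$, so $\delta$ exists and is finite, and (8) holds with $\theta=1$. Hence $\|y\|$ eventually decreases to $\delta$, and by (6), $h$ converges for every $p\in S$. If $\delta=0$, the previous proof concludes as before.

If $\delta>0$, then for large $t$,

$$
\dot h\le-(1-m)\|y\|^2=-\|y\|\,\|\dot z\|\le-\delta\|\dot z\| .
$$

So $z$ has finite length and converges strongly to some $z_\infty$. Let $p$ be the projection of $z_\infty$ onto $S$. Since $\langle y,x-p\rangle\ge0$ and $x=z-y$ is bounded,

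$$
\|x-p\|^2\le\langle z-p,x-p\rangle=\langle z_\infty-p,x-p\rangle+o(1).
$$

Every weak sequential cluster point $q$ of $x$ lies in $S$, and therefore satisfies $\langle z_\infty-p,q-p\rangle\le0$. The right-hand side thus has nonpositive upper limit, and $x(t)\to p$ strongly. ∎

The finite-length step is modeled on the classical argument for a solution set with nonempty interior; see, for instance, [7, Theorem 3.5]. Here $\delta$ plays the role of the radius of an interior ball.

Taking $\alpha(s)=s^{\gamma/2}$ in Theorems 5.1 and 5.2 gives the model case.

**Corollary 5.1** *Suppose $S\ne\emptyset$, let $\gamma\in\mathbb R$, and let $(x,v)$ solve (1) with $\lambda=\|v\|^\gamma$. Then $v(t)\to0$. If $\gamma\le1$, then $x(t)$ converges weakly to a point of $S$. If $\gamma=1$, the convergence is strong.*

Convergence for $\gamma<1$ is [2, Corollary 5.1]. The exponent $\gamma=1$ is excluded there.

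## 6 Conclusion

The closed-loop theorems of [2] for locally Lipschitz and smooth feedbacks can be proved without the open-loop theory. Existence and uniqueness follow from equation (3), and the asymptotic behavior follows from (6). Two matters are left aside.

a) For $\gamma>1$, Corollary 5.1 gives only $v(t)\to0$. The factor $m-1$ in (6) may then be positive, and our argument does not decide whether $x(t)$ converges.

b) The separate results of [2] on discontinuous coefficients (Theorems 3.2 and 5.2 there) are not reconsidered here.
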